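\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\title{A Short Supermartingale Proof for Best Arm Identification\\ with Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experiments consume random amounts of limited resources, the number of observations is itself random. Li and Cheung bound the failure probability of their algorithm SH-RR in this setting by first proving that every phase makes enough pulls. We give a shorter proof in which the number of pulls cancels and is never estimated. Its only outside ingredient is Ville's inequality. We also show that their theorem is false as printed, for two separate reasons, so what we prove is a corrected statement. It holds for all budgets, and its exponent is optimal for every even number of arms. It implies the printed bound, with the printed constants, under the reward assumption that their proof uses and a budget condition that is necessary up to one resource unit per phase. Under the reward assumption that they state, the same argument gives the best possible constant in the exponent.
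\end{abstract}

\section{Introduction}

In best arm identification (BAI) with a fixed budget, an agent samples $K$ arms a prescribed number of times and then names the arm that it believes has the largest mean. Counting samples is inadequate when arms differ in cost, as simulations with different running times do. \citet{LC24,LC26} therefore study BAI with Resource Constraints (BAIwRC), where a pull uses random amounts of $L$ resources. They propose the algorithm Sequential Halving with Resource Rationing (SH-RR). The main theorem of \citet[Theorem~1]{LC26} asserts that its output $\psi$ misses the best arm, arm $1$, with probability
\begin{equation}\label{eq:printed}
\Pr(\psi\ne1)\le 2LK(\log_2K)\exp\left(-\frac{\gamma(Q)}{4\lceil\log_2K\rceil}\right).
\end{equation}
Here $\gamma(Q)$ is a ratio of budget to hardness for the instance $Q$, recalled in Section~\ref{sec:main}.

Much of their proof goes into a lower bound on the number of pulls in each phase. Is such a bound needed? We show that it is not. A long phase is unlikely to rank the arms wrongly, and a short phase is unlikely to have exhausted its ration. One supermartingale measures both effects, and with the right weights the length of the phase drops out.

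\subsection{Main Contributions}

First, we give a short and complete proof of the failure bound (Theorem~\ref{thm:main}). We keep the algorithm, the hardness measure, unbounded rewards, and arbitrary correlation between rewards and consumption. The original proof sets a threshold for the number of pulls in each phase and splits failure into two events. It bounds one event by a maximal inequality, and the other by Bennett's inequality and two calculus arguments. These steps are replaced here by one supermartingale and a short moment estimate. Our proof also covers rounding and unequal sample sizes, which the original leaves aside.

Second, we identify the strength at which \eqref{eq:printed} is true. It cannot be proved as printed, and Section~\ref{sec:lower} gives a counterexample for each of the following two reasons.
\begin{itemize}
\item \emph{Normalization.} The model of \citet{LC26} takes each reward to be $1$-sub-Gaussian. Their proof (Appendix~B.2) takes the \emph{difference} of two rewards to be $1$-sub-Gaussian. Under the first assumption the constant $1/4$ fails, even for large budgets.
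\item \emph{The reserved unit.} SH-RR may leave almost one unit of a phase's ration unspent. Because of this, \eqref{eq:printed} fails for small budgets under either assumption.
\end{itemize}
Under the assumption used in their proof, we obtain \eqref{eq:printed} exactly once every budget is at least $(K/2+2)\lceil\log_2K\rceil$ (Corollary~\ref{cor:printed}). For even $K$, no number below $K/2+1$ can replace $K/2+2$. Under the assumption in their model, we determine the best constant that can replace $1/4$ (Theorem~\ref{thm:kappa}).

Section~\ref{sec:lit} discusses earlier work, and Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states the upper bounds and contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:lower} shows that the exponents are optimal.

\section{Literature Review}\label{sec:lit}

Fixed-budget elimination algorithms include Successive Rejects \citep{ABM10} and Sequential Halving \citep{KKS13}. We use a standard observation from this literature: if the best arm is eliminated and $j$ arms survive, then some survivor has rank above $j$.

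The closest works are \citet{LC24}, who introduce SH-RR and treat deterministic and stochastic consumption separately, and \citet{LC26}, who unify the two cases. The model, the algorithm and the hardness measure below are theirs. In their supplement, \citet{NSS26} study a variant of SH-RR that ignores the samples of earlier phases, with rewards in $[0,1]$. They remove the factor $K$ from the prefactor by combining the counting argument of \citet{KKS13} with a concentration inequality for the consumption in a phase. All three analyses control random consumption in a separate concentration step, which is the step that we remove.

Our tools are classical. Multiplying exponential martingales of different arms and applying the inequality of \citet{V39} is common in fixed-confidence BAI; see \citet{KK21}. Choosing an exponential weight so that a random sample size disappears goes back at least to \citet{W44}. Lemma~\ref{lem:pull} treats effective consumption as an upper bound on an effective bandwidth in the sense of \citet{K96}, and its power series estimate is the one behind the inequality of \citet{B62}. For Theorem~\ref{thm:kappa} we compare the best arm with all survivors at once. That idea, and the quadratic minimization to which it leads, appear for Successive Rejects with unit costs in \citet{WTP23} and \citet{KK26}.

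\textbf{Notation.} We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. A random variable $X$ has \emph{variance proxy} $v$ if $\E e^{\lambda(X-\E X)}\le e^{v\lambda^2/2}$ for all real $\lambda$. It is $1$-sub-Gaussian if this holds with $v=1$.

\section{Problem Formulation}\label{sec:model}

An instance $Q$ has $K\ge2$ arms and $L$ resources with budgets $C_1,\dots,C_L>0$. Arm $k$ is described by a random vector $(R_k;D_{1,k},\dots,D_{L,k})$ of reward and consumptions, whose coordinates may depend on each other in any way. The means $r_k=\E R_k$ lie in $[0,1]$ and satisfy $r_1>r_2\ge\dots\ge r_K$. We put $\Delta_k=r_1-r_k$. The consumptions lie in $[0,1]$, have means $d_{\ell,k}>0$, and satisfy
\[
|D_{\ell,k}-d_{\ell,k}|\le b_\ell\quad\text{a.s.},\qquad \operatorname{Var}(D_{\ell,k})\le\sigma_\ell^2\le b_\ell^2 .
\]
To cover both normalizations of the rewards, we fix $v\ge1$ and assume that
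\begin{equation}\label{eq:v}
R_k-R_1\text{ has variance proxy }v\text{ for every }k\ge2,
\end{equation}
where $R_k$ and $R_1$ are independent. The proof of \citet{LC26} uses $v=1$. This value is valid, for example, for rewards in $[0,1]$. Rewards that are $1$-sub-Gaussian satisfy \eqref{eq:v} with $v=2$.

\textbf{Dynamics.} At time $t$ the agent either stops or chooses an arm $A(t)$ from the history. It then observes a fresh copy $(R(t);D_1(t),\dots,D_L(t))$ of that arm's vector.

\textbf{Objective.} On stopping, the agent outputs an arm $\psi$. It wants $\Pr(\psi\neq1)$ to be small, and may never use more than $C_\ell$ units of resource $\ell$.

\section{Algorithm}\label{sec:alg}

Let $P=\lceil\log_2K\rceil$. SH-RR starts from $S^{(0)}=[K]$ and $\mathsf{Ration}^{(0)}_\ell=C_\ell/P$. In phase $q=0,\dots,P-1$ it does the following, where $I^{(q)}_\ell$ is the amount of resource $\ell$ used so far in that phase.
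\begin{enumerate}
\item While $I^{(q)}_\ell\le\mathsf{Ration}^{(q)}_\ell-1$ for all $\ell$, pull the arms of $S^{(q)}$ cyclically. Pull number $t$ goes to the arm in position $t$ modulo $|S^{(q)}|$.
\item Let $\hat r_k$ be the average of all rewards of arm $k$ since time $1$, or $0$ if there are none. Let $S^{(q+1)}$ consist of the $\lceil|S^{(q)}|/2\rceil$ arms of $S^{(q)}$ with the largest $\hat r_k$, with ties broken in any way.
\item Set $\mathsf{Ration}^{(q+1)}_\ell=C_\ell/P+\mathsf{Ration}^{(q)}_\ell-I^{(q)}_\ell$.
\end{enumerate}
The sizes $m_q=|S^{(q)}|=\lceil K/2^q\rceil$ decrease strictly from $m_0=K$ to $m_P=1$. The output $\psi$ is the arm in $S^{(P)}$. Each phase ends almost surely, since mean consumptions are positive. We need only two facts about the sampling rule.

\begin{claim}
In each phase $q$, (i) the numbers of pulls given to any two arms of $S^{(q)}$ differ by at most one, and (ii) more than $C_\ell/P-1$ units of some resource $\ell$ are used.
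\end{claim}

\begin{proof}
Part (i) holds because the order is cyclic. A pull uses at most one unit of each resource, so no phase overspends its ration. Hence $\mathsf{Ration}^{(q)}_\ell\ge C_\ell/P$ for all $q$, and the stopping rule gives (ii).
\end{proof}

\section{Performance Guarantees of SH-RR}\label{sec:main}

The effective consumption of \citet{LC26} is
\[
f(b,\sigma,d)=d+\frac{4b}{\log(1+4b^2/\sigma^2)},\qquad f(b,0,d)=d.
\]
Write $f_{\ell,k}=f(b_\ell,\sigma_\ell,d_{\ell,k})$, and let $F_\ell(j)$ be the sum of the $j$ largest of $f_{\ell,1},\dots,f_{\ell,K}$. The average $F_\ell(j)/j$ is nonincreasing in $j$. Define
\[
H_{2,\ell}=\max_{2\le k\le K}\frac{F_\ell(k)}{\Delta_k^2},\qquad
\gamma(Q)=\min_{\ell\in[L]}\frac{C_\ell}{H_{2,\ell}},\qquad
\Gamma(Q)=\min_{\ell\in[L]}\frac{C_\ell/P-1}{H_{2,\ell}} .
\]
The first two quantities are those of \citet{LC26}. The third is $\gamma(Q)/P$ with the reserved unit taken off each ration.

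\begin{theorem}\label{thm:main}
For every instance $Q$ satisfying \eqref{eq:v}, SH-RR has
\[
\Pr(\psi\ne1)\le5L(K-1)\exp\left(-\frac{1+2/K}{4v}\,\Gamma(Q)\right).
\]
If $\sigma_\ell=0$ for all $\ell$, the factor $L$ can be dropped.
\end{theorem}

For large enough budgets, the factor $1+2/K$ makes up for the reserved unit.

\begin{corollary}\label{cor:printed}
If \eqref{eq:v} holds and $C_\ell\ge(K/2+2)P$ for all $\ell$, then
\[
\Pr(\psi\ne1)\le2LK(\log_2K)\exp\left(-\frac{\gamma(Q)}{4v\lceil\log_2K\rceil}\right).
\]
For $v=1$ this is \eqref{eq:printed}.
\end{corollary}

The arithmetic is in Appendix~\ref{app:cor}. For $1$-sub-Gaussian rewards, the corollary gives \eqref{eq:printed} with $1/8$ in place of $1/4$. At the price of a larger prefactor, our argument also gives the best constant for such rewards. Define
\begin{equation}\label{eq:kappa}
\kappa_m=\frac1{2m}\min_{x\in\mathbb R}\Bigg\{x^2+\sum_{j=2}^{\lceil m/2\rceil+1}(\sqrt j-x)_+^2\Bigg\},\qquad \kappa=\inf_{m\ge2}\kappa_m .
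\end{equation}

\begin{theorem}\label{thm:kappa}
If every $R_k$ is $1$-sub-Gaussian, then SH-RR has $\Pr(\psi\ne1)\le3^KL\,e^{-\kappa\Gamma(Q)}$. Moreover, $1/6\le\kappa\le\kappa_4<0.214$.
\end{theorem}

Theorem~\ref{thm:kappa} is a complement to the main result and is proved in Appendix~\ref{app:kappa}. The rest of this section proves Theorem~\ref{thm:main}. We begin with an estimate for a single pull.

\begin{lemma}\label{lem:pull}
Let $D$ have mean $d>0$, with $|D-d|\le b$ and $\operatorname{Var}(D)\le\sigma^2\le b^2$, and let $f=f(b,\sigma,d)$. Let $\xi\ge0$ be a random variable, possibly dependent on $D$, with $\E\xi=1$ and $\E\xi^2\le e^2$. Then $\E[\xi e^{\theta(D-f)}]\le1$ for $0\le\theta\le2/f$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $D=f$. Otherwise put $\eta=4/(f-d)$, so that $e^{\eta b}=1+4b^2/\sigma^2$ and
\[
\E e^{\eta(D-d)}\le1+\sum_{j\ge2}\frac{\eta^j\sigma^2b^{j-2}}{j!}\le1+\frac{\sigma^2}{b^2}(e^{\eta b}-1)=5 .
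\]
By Cauchy--Schwarz, $\E[\xi e^{\eta(D-f)/2}]\le\sqrt{e^2\cdot5e^{-4}}<1$. So the convex function $\theta\mapsto\E[\xi e^{\theta(D-f)}]$ is at most $1$ at both ends of $[0,\eta/2]$, and $\eta/2\ge2/f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1. The supermartingale.}
Fix an arm $k\ge2$ and a resource $\ell$. Let $q(k)$ be the phase with $m_{q(k)+1}<k\le m_{q(k)}$, and put
\[
m=m_{q(k)},\qquad\lambda=\frac{\Delta_k}{v},\qquad c=\frac{\Delta_k^2}{2v}\le\frac12,\qquad\theta=\frac{1+2/K}{4vH_{2,\ell}} .
\]
Since $k\ge m/2+1$, we have $1+2/K\le2k/m$. Therefore
\begin{equation}\label{eq:price}
\theta F_\ell(m)\le\frac{k}{m}\cdot\frac{F_\ell(m)}{2vH_{2,\ell}}\le\frac{F_\ell(k)}{2vH_{2,\ell}}\le c .
\end{equation}
Let $\xi_1(r)=e^{-\lambda r}/\E e^{-\lambda R_1}$ and $\xi_k(r)=e^{\lambda r}/\E e^{\lambda R_k}$. Define the following processes, which stay constant after the last pull:
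\[
U_t=\prod_{\substack{s\le t\\A(s)=1}}\xi_1(R(s)),\qquad
V_t=\prod_{\substack{s\le t\\A(s)=k}}\xi_k(R(s)),\qquad
W_t=\prod_{\substack{s\le t\\ s\text{ in phase }q(k)}}e^{\theta(D_\ell(s)-f_{\ell,A(s)})},
\]
\[
Z^{k,\ell}_t=(U_t+V_t+U_tV_t)\,W_t .
\]
The variables $\xi_1(R_1)$ and $\xi_k(R_k)$ have mean $1$, so their second moments are at least $1$. With $G=R_k-R_1+\Delta_k$, Jensen's inequality and \eqref{eq:v} show that the product of these second moments is
\[
\E e^{2\lambda G}/(\E e^{\lambda G})^2\le e^{2v\lambda^2}\le e^2 .
\]
Hence each is at most $e^2$.

A pull of arm $a$ multiplies each of $UW$, $VW$ and $UVW$ by a factor $\xi e^{\theta'(D_{\ell,a}-f_{\ell,a})}$. Here $\xi$ is $1$, $\xi_1(R_1)$ or $\xi_k(R_k)$, and $\theta'$ is $0$ or $\theta$. Which case applies is known before the pull. By \eqref{eq:price} we have $\theta f_{\ell,a}\le1/2$, so Lemma~\ref{lem:pull} applies. Thus $Z^{k,\ell}$ is a nonnegative supermartingale with $Z_0^{k,\ell}=3$.

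\textbf{Step 2. Failure makes some $Z^{k,\ell}$ large.}
Suppose that arm $1$ is eliminated at the end of phase $q$, and evaluate everything at that time. Let $k$ be the largest index in $S^{(q+1)}$. Then $\hat r_k\ge\hat r_1$. Also $k>m_{q+1}$, so $q(k)\le q$. Let $\ell$ be a resource given by part (ii) of the Claim for phase $q(k)$. Let $N_1,N_k$ be the total numbers of pulls of arms $1$ and $k$, and let $n=\min\{N_1,N_k\}$. We show that
\begin{equation}\label{eq:two}
U+V+UV\ge e^{nc}\qquad\text{and}\qquad W\ge e^{\theta(C_\ell/P-1)-(n+1)c}.
\end{equation}

If $n=0$, then $U=1$ or $V=1$, and the first inequality holds. Otherwise $x=U^{1/N_1}$ and $y=V^{1/N_k}$ satisfy
\[
xy=\frac{e^{\lambda(\hat r_k-\hat r_1)}}{\E e^{\lambda(R_k-R_1)}}\ge e^{\lambda\Delta_k-v\lambda^2/2}=e^{c}.
\]
If $x,y\ge1$, then $UV\ge(xy)^n\ge e^{nc}$. If one of $x,y$ is below $1$, the other exceeds $e^c$, so $U$ or $V$ is at least $e^{nc}$.

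For the second inequality, arms $1$ and $k$ both belong to $S^{(q(k))}$. By part (i) of the Claim, each of the $m$ arms in that set was pulled at most $n+1$ times in phase $q(k)$. So the sum of $f_{\ell,A(s)}$ over that phase is at most $(n+1)F_\ell(m)$, while the sum of $D_\ell(s)$ exceeds $C_\ell/P-1$. Now apply \eqref{eq:price}.

\textbf{Step 3. The number of pulls cancels.}
Multiplying the two inequalities in \eqref{eq:two}, we see that on $\{\psi\neq1\}$ one of the $L(K-1)$ processes $Z^{k,\ell}$ reaches
\[
e^{\theta(C_\ell/P-1)-c}\ \ge\ z:=\exp\left(\frac{1+2/K}{4v}\,\Gamma(Q)-\frac12\right).
\]
By Ville's inequality (Lemma~\ref{lem:ville}), each process reaches $z$ with probability at most $3/z$. A union bound and $3\sqrt e<5$ finish the proof. If all $\sigma_\ell=0$, then $W\equiv1$, so there are only $K-1$ distinct processes.
\end{proof}

\section{Lower Bound of $\Pr(\psi\ne1)$}\label{sec:lower}

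The lower bounds in this section concern SH-RR itself. Fix $K\ge2$. For each integer $n\ge1$ choose any $d_n\in(0,1]$. Let $Q_n$ have one resource, of which every pull uses exactly $d_n$ units, so that $\sigma_1=0$. Set
\[
C_1=P\big(1+(Kn-1)d_n\big),\qquad r_1=1,\qquad r_k=1-\sqrt{k/K}\quad(2\le k\le K).
\]
Then $H_{2,1}=Kd_n$ and $\Gamma(Q_n)=n-1/K$. Phase $0$ pulls every arm exactly $n$ times.

\begin{theorem}\label{thm:lower}
As $n\to\infty$, SH-RR satisfies the following on $Q_n$.
\begin{enumerate}
\item[(a)] If $R_k\sim\mathcal N(r_k,1)$ for all $k$, then $\Pr(\psi\ne1)\ge\exp\big(-(\kappa_K+o(1))\Gamma(Q_n)\big)$.
\item[(b)] If $K$ is even, $R_1\sim\mathcal N(1,v)$, and $R_k=r_k$ for $k\ge2$, then \eqref{eq:v} holds and
\[
\Pr(\psi\ne1)\ge\exp\left(-\Big(\frac{1+2/K}{4v}+o(1)\Big)\Gamma(Q_n)\right).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), no larger absolute constant can replace $\kappa$ in Theorem~\ref{thm:kappa}, whatever function of $K$ and $L$ serves as the prefactor. By (b), the exponent of Theorem~\ref{thm:main} is optimal for every even $K$ and every $v\ge1$. Each part also refutes \eqref{eq:printed}.

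\subsection{The Normalization of the Rewards}

In (a), take $K=4$ and $d_n=1$, so that $C_1=8n$ and $\gamma(Q_n)=2n$. These instances satisfy all the assumptions stated by \citet{LC26}. The right side of \eqref{eq:printed} is $16e^{-n/4}$, but the failure probability exceeds $e^{-0.214n}$ for large $n$.

\subsection{The Reserved Unit}

In (b), take $v=1$. Then the rewards and their differences are all $1$-sub-Gaussian. Fix any $B$ with $1<B<K/2+1$ and let $d_n=(B-1)/(Kn-1)$, so that $C_1=BP$. Then
\[
\frac{\gamma(Q_n)}{P}=\frac{B}{B-1}\,\Gamma(Q_n),\qquad\text{where}\quad\frac B{B-1}>1+\frac2K .
\]
So \eqref{eq:printed} fails for large $n$. For even $K$, the budget condition of Corollary~\ref{cor:printed} is therefore necessary up to one unit per phase.

\section{Conclusion}

The failure bound for SH-RR follows from the product of a reward martingale and a consumption term, with no estimate of the number of pulls. The bound of \citet{LC26} needs two corrections, and after them it holds with its original constants. For $1$-sub-Gaussian rewards we obtain the constant $1/8$ with a prefactor linear in $K$, and the optimal constant $\kappa$ with a prefactor exponential in $K$. We have not determined whether $\kappa$ can be attained with a linear prefactor.

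\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2010)]{ABM10}
J.-Y. Audibert, S.~Bubeck, and R.~Munos. Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.

\bibitem[Bennett(1962)]{B62}
G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57:33--45, 1962.

\bibitem[Karnin et~al.(2013)]{KKS13}
Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[Kaufmann and Koolen(2021)]{KK21}
E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1811.11419.

\bibitem[Kelly(1996)]{K96}
F.~P. Kelly. Notes on effective bandwidths. In \emph{Stochastic Networks: Theory and Applications}. Oxford University Press, 1996.

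\bibitem[Khair and Komiyama(2026)]{KK26}
M.~Khair and J.~Komiyama. Rethinking Successive Rejects algorithms. arXiv:2610.22051, 2026.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li and Cheung(2024)]{LC24}
Z.~Li and W.~C. Cheung. Best arm identification with resource constraints. In \emph{AISTATS}, PMLR 238:253--261, 2024.

\bibitem[Li and Cheung(2026)]{LC26}
Z.~Li and W.~C. Cheung. Learning with a budget: Identifying the best arm with resource constraints. arXiv:2602.24146, 2026.

\bibitem[Nouli et~al.(2026)]{NSS26}
G.~Nouli, F.~Sentenac, and M.~Schiffer. SHPRR: An algorithm for pure exploration under constrained regret. arXiv:2610.39837, 2026.

\bibitem[Ville(1939)]{V39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wald(1944)]{W44}
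A.~Wald. On cumulative sums of random variables. \emph{Annals of Mathematical Statistics}, 15:283--296, 1944.

\bibitem[Wang et~al.(2023)]{WTP23}
P.-A. Wang, R.-C. Tzeng, and A.~Proutiere. Best arm identification with fixed budget: A large deviation perspective. In \emph{NeurIPS}, 2023. arXiv:2312.12137.

\end{thebibliography}

\appendix

\section{Auxiliary Results}

\begin{lemma}[Ville]\label{lem:ville}
If $(Z_t)_{t\ge0}$ is a nonnegative supermartingale and $z>0$, then $\Pr(\exists t:Z_t\ge z)\le\E Z_0/z$.
\end{lemma}

See \citet[Theorem~3.9]{LS20}. For the lower bounds we use the standard Gaussian tail estimate: if $X_n\sim\mathcal N(0,w/n)$ with $w>0$, and $a\in\mathbb R$ is fixed, then
\begin{equation}\label{eq:gauss}
\Pr(X_n>a)=\exp\big(-na_+^2/(2w)+o(n)\big).
\end{equation}

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:printed}}\label{app:cor}

The budget condition gives $C_\ell/P-1\ge\frac{K+2}{K+4}\,C_\ell/P$. With $\alpha=K(K+4)/(K+2)^2<1$, it follows that $\alpha(1+2/K)\Gamma(Q)\ge\gamma(Q)/P$. Every probability $p$ satisfies $p\le p^\alpha$, so Theorem~\ref{thm:main} yields
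\[
\Pr(\psi\ne1)\le L\,(5(K-1))^\alpha\exp\big(-\gamma(Q)/(4vP)\big).
\]
It remains to check that $(5(K-1))^\alpha\le2K\log_2K$. For $K=2$ we have $5^{3/4}<4$, and for $K=3$ we have $10^{21/25}<7<6\log_23$. For $K\ge4$, even $5(K-1)\le2K\log_2K$ holds. This reads $15\le16$ for $K=4$ and $20\le10\log_25$ for $K=5$, and for $K\ge6$ it follows from $2\log_2K>5$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

We repeat the proof of Theorem~\ref{thm:main}, using all the survivors in place of one.

\textbf{Step 1.} Fix a phase $q$ and a resource $\ell$, and let $m=m_q$ and $h=m_{q+1}+1\le m$. Fix arms $1=k_1<k_2<\dots<k_h$. Put
\[
\rho=\sqrt{F_\ell(m)/(mH_{2,\ell})},\qquad\theta=\kappa/H_{2,\ell},\qquad c=\theta F_\ell(m)=\kappa m\rho^2 .
\]
For $2\le j\le m$ we have $\Delta_j^2\ge F_\ell(j)/H_{2,\ell}\ge j\rho^2$. Hence $\Delta_{k_j}\ge\rho\sqrt j$ for $2\le j\le h$, and $m\rho^2\le1$. In particular, $c\le\kappa\le\kappa_2=1/4$.

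Let $x$ attain the minimum in \eqref{eq:kappa}, and let $y_j=(\sqrt j-x)_+$. The derivative vanishes at $x$, so $x=\sum_{j=2}^hy_j$. This forces $0\le x\le\sqrt h$. Put $\lambda_1=-\rho x$ and $\lambda_j=\rho y_j$ for $2\le j\le h$. These numbers lie in $[-1,1]$ and sum to zero.

Let $M_j$ be the running product of $e^{\lambda_jR(t)}/\E e^{\lambda_jR_{k_j}}$ over the pulls of arm $k_j$. Each factor has mean $1$ and second moment at most $e^{2\lambda_j^2}\le e^2$. Define $W$ as before, for phase $q$ and the present $\theta$. Expanding the product and applying Lemma~\ref{lem:pull} shows that $Z=W\prod_{j=1}^h(1+M_j)$ is a nonnegative supermartingale with $Z_0=2^h$.

\textbf{Step 2.} Suppose that arm $1$ is eliminated in phase $q$, that $S^{(q+1)}=\{k_2,\dots,k_h\}$, and that $\ell$ satisfies part (ii) of the Claim for this phase. At the end of the phase, let $N_j$ be the total number of pulls of arm $k_j$, and let $n=\min_jN_j$. If $n\ge1$, the numbers $a_j=(\log M_j)/N_j$ satisfy
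\begin{align*}
\sum_{j=1}^ha_j
&\ge\sum_{j=1}^h\Big(\lambda_j(\hat r_{k_j}-r_{k_j})-\frac{\lambda_j^2}2\Big)
=\sum_{j=2}^h\lambda_j(\hat r_{k_j}-\hat r_1+\Delta_{k_j})-\frac12\sum_{j=1}^h\lambda_j^2\\
&\ge\rho^2\sum_{j=2}^hy_j\sqrt j-\frac{\rho^2}2\Big(x^2+\sum_{j=2}^hy_j^2\Big)=\rho^2m\kappa_m\ge c .
\end{align*}
The last equality uses $y_j\sqrt j=y_j(y_j+x)$ and $\sum_jy_j=x$. Since $1+M_j\ge e^{N_j(a_j)_+}\ge e^{na_j}$, we get $\prod_j(1+M_j)\ge e^{nc}$. This also holds for $n=0$. The bound on $W$ in \eqref{eq:two} holds as before, so $Z\ge e^{\kappa\Gamma(Q)-1/4}$.

\textbf{Step 3.} Apply Ville's inequality and sum over $\ell$, $q$ and $\{k_2,\dots,k_h\}$. The numbers $m_{q+1}$ are distinct, so
\[
\Pr(\psi\ne1)\le L\,e^{1/4-\kappa\Gamma(Q)}\sum_{i=0}^{K-1}\binom{K-1}{i}2^{i+1}
=2e^{1/4}\,3^{K-1}L\,e^{-\kappa\Gamma(Q)}\le3^KL\,e^{-\kappa\Gamma(Q)} .
\]

It remains to bound $\kappa$. Taking $x=1$ in \eqref{eq:kappa} gives $\kappa_4\le(4-\sqrt2-\sqrt3)/4<0.214$. For $m\ge3$, the last two indices of the sum in \eqref{eq:kappa} are at least $m/2$. Hence
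\[
2m\kappa_m\ge\min_x\big\{x^2+2(\sqrt{m/2}-x)_+^2\big\}=m/3 .
\]
Together with $\kappa_2=1/4$, this gives $\kappa\ge1/6$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $h=\lceil K/2\rceil+1$. After phase $0$, the empirical means are independent averages of $n$ rewards each. Arm $1$ is eliminated if $\hat r_j>\hat r_1$ for all $j=2,\dots,h$.

For (a), let $x$ attain the minimum that defines $\kappa_K$. It suffices that $\hat r_1<1-x/\sqrt K<\hat r_j$ for $j=2,\dots,h$. By independence and \eqref{eq:gauss}, this event has probability
\[
\exp\Bigg(-\frac n{2K}\Big(x^2+\sum_{j=2}^h(\sqrt j-x)_+^2\Big)+o(n)\Bigg)=e^{-\kappa_Kn+o(n)} .
\]

For (b), it suffices that $\hat r_1<r_h=1-\sqrt{1/2+1/K}$. By \eqref{eq:gauss}, this event has probability $\exp\big(-n(1+2/K)/(4v)+o(n)\big)$.

Both statements follow, since $\Gamma(Q_n)=n-1/K$. \qed

\end{document}
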